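# A Counting Estimator of Network Agents' Behaviors: Minimax Rates under a Plurality Margin

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of the action probabilities of $N$ conditionally independent agents, observed for $T$ time slots while the network moves among $K$ hidden states. Under each state, every agent is assumed to favor the corresponding class of actions by a margin $\gamma$. No rank condition is imposed. Let $\rho=\min\{1,N\gamma^2\}$. For fixed $K$ and action alphabet, state probabilities bounded away from zero, $N\ge 2K-1$ and $\gamma\le 1/2$, we prove that the minimax error is of order $\min\{1,\rho^{-(K-1)}T^{-1/2}\}$ for one agent. For all agents simultaneously it is of order $\min\{1,(\rho^{-(K-1)}+\rho^{-(K-1)/2}\sqrt{\log N})T^{-1/2}\}$. Both rates are attained by counting in one pass over the data and then solving small matrix games, without knowledge of $\gamma$. The basic estimator is strongly consistent for every fixed $N\ge2K-1$. When $T$ and $N\gamma^2$ diverge, it has the same limit law as an estimator that sees the states.**

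## I. Introduction

Consider a network whose agents react, independently of each other, to a common state that changes over time. An analyzer records the actions but not the states, and wants to know how each agent behaves under each state. In crowdsourcing this is the estimation of the confusion matrices of the Dawid–Skene model [2].

Marano and Willett [1] assume only that, under each state, the class of actions associated with that state is the most likely one. They estimate the state by a plurality vote and then count actions as if the vote were correct. Their main theorem states that this estimator is consistent when $N$ and $T$ are sent to infinity one after the other. It gives no rate, and for finite $N$ a bias generally remains however large $T$ is.

We determine the best accuracy achievable under this assumption, jointly in $N$, $T$ and the margin $\gamma$ by which it holds. The number $K$ of states and the action alphabet are fixed, and the state probabilities are bounded away from zero. Our upper and lower bounds match up to constants for all $N\ge 2K-1$, all $T\ge2$ and all $\gamma\le1/2$. They are attained at a computational cost of order $NT$.

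The closest finite-sample results are the following.

- Zhang, Chen, Zhou and Jordan [3] combine a spectral method with EM. They need a margin only on group averages, but require three group-averaged confusion matrices to be nonsingular. Their sample bound involves the inverse thirteenth power of a singular value, and their optimal rate requires $N$ to grow logarithmically with $T$.
- Bonald and Combes [4] give a minimax optimal streaming estimator for two equally likely states and symmetric errors, allowing adversarial agents. They ask about more than two labels.
- Gordon, Jahn, Mazaheri, Rabani and Schulman [5] treat general mixtures of product distributions in which each of $2K-1$ observables separates all components by $\zeta$. They prove that $(1/\zeta)^{O(K)}$ samples suffice and that $(1/(K\zeta))^{\Omega(K)}$ are needed. The constant in the exponent is left open, and their bound does not improve with more observables.

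In related work, Wei and Nguyen [6] study exchangeable agents, with constants that depend on the true model. Balanov, Bendory and Edidin [7] relate sample complexity to moment order in fixed-dimensional models whose signal vanishes as a whole.

The assumptions of these works and ours are not nested. Under the assumption of [1], the confusion matrices may be singular, the agents may all differ, and strong agents may coexist with very weak ones. To our knowledge the minimax rate for this class was not known. The threshold $2K-1$ itself is classical: its sufficiency for identifiability follows from the multiway Kruskal theorem [8], and its necessity is familiar from binomial mixtures [9].

We borrow several tools. Our matrices form a pencil of the kind diagonalized in [5], [10], and products of affine factors that cancel unwanted components are used in [5] to bound a condition number. Locating a root of a pencil through the value of a game comes from the theory of von Neumann's growth model [11]. We also use barycentric spanners [12] and moment-matching lower bounds [13], [14]. The new step is to see that the assumption of [1] turns the pencil into a game whose value has a known sign. This removes any need for an eigengap or a matrix inversion.

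Section II sets up the problem. Section III presents the estimator and the theorems, whose proofs are in Appendix A. Section IV gives examples, and Section V is a summary.

## II. Problem Setting

The states $H_1,\dots,H_T$ are independent, with an unknown positive distribution $\pi$ on $\mathcal H=\{1,\dots,K\}$, $K\ge2$. At time $t$, agent $i\in\{1,\dots,N\}$ takes an action $X_{i,t}$ in a finite set $\mathcal X$. Given the states, all actions are independent, with unknown probability mass functions (PMFs)
$$p_{i,j}(x):=\mathbb P(X_{i,t}=x\mid H_t=j).$$
Only the actions are observed. A partition $\mathcal X_1,\dots,\mathcal X_K$ of $\mathcal X$ into nonempty sets is known, and for some $\gamma\in(0,1)$
$$p_{i,j}(\mathcal X_j)\ge p_{i,j}(\mathcal X_k)+\gamma\qquad\text{for all } i,\ j,\ \text{and } k\ne j. \tag{1}$$
For fixed $N$, the existence of such a $\gamma$ is exactly condition (3) of [1]. We write
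$$\rho:=\min\{1,N\gamma^2\}.$$

Let $\mathcal I(\cdot)$ be the indicator function and $T_j:=\sum_t\mathcal I(H_t=j)$. Our benchmark is the *clairvoyant* estimator
$$P^\circ_{i,j}(x):=\frac1{T_j}\sum_{t}\mathcal I(X_{i,t}=x,\ H_t=j),$$
set to $1/|\mathcal X|$ if $T_j=0$. It is the large-$N$ limit in [1, Theorem 2].

Fix $\pi_0\in(0,1/K)$, and let $\Theta$ be the set of models that satisfy (1) and $\min_j\pi_j\ge\pi_0$. The minimax errors for one given agent $i$ and for all agents are
$$R_{\rm one}:=\inf_{P}\sup_\Theta\ \mathbb E\max_{j,x}|P_{i,j}(x)-p_{i,j}(x)|,\qquad R_{\rm all}:=\inf_{P}\sup_\Theta\ \mathbb E\max_{i,j,x}|P_{i,j}(x)-p_{i,j}(x)|,$$
where the infima are over all estimators. The positive constants $c,C$, and those implied by $\asymp$, depend only on $K$, $|\mathcal X|$ and $\pi_0$.

## III. Counting Estimator and its Minimax Performance

Let $N\ge2K-1$. Split the agents into $2K-1$ groups, each of size at least $n:=\lfloor N/(2K-1)\rfloor$. Let $C_{g,t}(j)$ be the number of agents of group $g$ whose action at time $t$ lies in $\mathcal X_j$.

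**Step 1 (duels).** For each group and each pair of states $j\ne k$, compute
$$S^{jk}_{g,t}:=\operatorname{sign}\big(C_{g,t}(j)-C_{g,t}(k)\big),\qquad \operatorname{sign}(0)=0.$$

**Step 2 (counts).** Fix a group $g_0$ and a state $j$. Label the other $2K-2$ groups, in any fixed order, as $g(k)$ and $g'(k)$, $k\ne j$. For binary vectors $e,f\in\{0,1\}^{\mathcal H\setminus\{j\}}$, put
$$U_{e,t}:=\prod_{k\ne j}\frac{S^{jk}_{g(k),t}+e_k}{2},\qquad V_{f,t}:=\prod_{k\ne j}\frac{S^{jk}_{g'(k),t}+f_k}{2}.$$
For an agent $i$ of group $g_0$ and an action $x$, accumulate the $2^{K-1}\times2^{K-1}$ matrices
$$A(e,f):=\sum_t\mathcal I(X_{i,t}=x)\,U_{e,t}V_{f,t},\qquad B(e,f):=\sum_tU_{e,t}V_{f,t}.$$

**Step 3 (game).** Let
$$v(\lambda):=\max_a\min_b\ a^{\mathsf T}(A-\lambda B)\,b,$$
where $a,b$ range over probability vectors. This is the value of a matrix game, and it is continuous in $\lambda$. If $v(0)\le0$, set $\hat P_{i,j}(x):=0$. Otherwise, if $v(1)\ge0$, set $\hat P_{i,j}(x):=1$. In the remaining case, let $\hat P_{i,j}(x)$ be the zero of $v$ in $[0,1]$ to which bisection converges.

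Steps 1–3 define the basic estimator $\hat P$. For the simultaneous error we use a variant $\tilde P$, defined for $T\ge2$.

**Step 4 (anchors).** Fix $g_0$, $j$ and $x$. For each agent $i$ of group $g_0$, let $\hat M_i$ be the vector whose $e$-th entry is the average of $\mathcal I(X_{i,t}=x)U_{e,t}$ over the odd times. From these vectors alone, select $d\le2^{K-1}$ anchor agents $i_1,\dots,i_d$ such that, for every $i$ in the group,
$$\hat M_i=\sum_{r=1}^d\alpha_{i,r}\hat M_{i_r},\qquad|\alpha_{i,r}|\le2. \tag{2}$$
Such anchors exist: take a basis of maximal volume in the span and apply Cramer's rule. The algorithm of [12] finds a basis satisfying (2) with a number of scans of the vectors that depends only on $d$. Let $\hat P^{\rm ev}$ be the basic estimator computed from the even times. Then $\tilde P_{i,j}(x)$ is $\sum_r\alpha_{i,r}\hat P^{\rm ev}_{i_r,j}(x)$, clipped to $[0,1]$.

Neither estimator uses $\gamma$ or $\pi_0$. The next three theorems are the main results.

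**Theorem 1:** Let $N\ge2K-1$ and assume (1). For all $i,j,x$, and for every state sequence with $T_j\ge1$,
$$\mathbb E\Big[\big(\hat P_{i,j}(x)-P^\circ_{i,j}(x)\big)^2\,\Big|\,H_1,\dots,H_T\Big]\le C_K\,\frac{e^{-N\gamma^2/(8K)}}{\rho^{2(K-1)}}\,\frac{T}{T_j^2}, \tag{3}$$
where $C_K$ depends only on $K$. Moreover:

(i) For a fixed model with $N\ge2K-1$, we have $\hat P_{i,j}(x)\to p_{i,j}(x)$ almost surely as $T\to\infty$.

(ii) Let $T\to\infty$ and $N\gamma^2\to\infty$ in any manner, with $\pi_j$ and $p=p_{i,j}(x)$ fixed. Then $\sqrt T\,(\hat P_{i,j}(x)-p)$ converges in law to a centered Gaussian with variance $p(1-p)/\pi_j$, which is also the limit for the clairvoyant estimator. □

**Theorem 2:** For $N\ge2K-1$, $T\ge1$ and $0<\gamma\le1/2$,
$$R_{\rm one}\asymp\min\Big\{1,\ \frac1{\rho^{K-1}\sqrt T}\Big\}, \tag{4}$$
and $\hat P$ attains this rate. If instead $N\le2K-2$ and $\gamma\le1/(4K^3)$, then $R_{\rm one}\ge c$ for every $T$. □

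**Theorem 3:** For $N\ge2K-1$, $T\ge2$ and $0<\gamma\le1/2$,
$$R_{\rm all}\asymp\min\Big\{1,\ \frac1{\rho^{K-1}\sqrt T}+\sqrt{\frac{\log N}{\rho^{K-1}T}}\Big\}, \tag{5}$$
and $\tilde P$ attains this rate. □

### A. Discussion

The mechanism behind Theorem 1 is as follows. For a suitable unknown $\theta_k\in[0,1]$, the shifted duel $S^{jk}+\theta_k$ has mean zero under state $k$ and positive mean under state $j$. The product of these factors over $k\neq j$ therefore cancels every state except $j$. That product is a convex combination of the $U_e$, so it is a mixed strategy of the row player. The column player has a similar strategy. Hence, up to sampling noise, $v(\lambda)$ has the sign of $p_{i,j}(x)-\lambda$, and the $\theta_k$ never have to be estimated.

Theorem 1 strengthens the consistency theorem of [1] in three ways. The limit in $N$ is no longer needed. When it is taken, no relation between $N$ and $T$ is required. Finally, (3) is conditional on the states, so it also holds when they are dependent or deterministic.

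Theorem 2 locates a transition at $N\gamma^2\asymp1$. Above it, hiding the states costs only a constant factor. Below it, a small error $\varepsilon$ requires an observation time of order $(N\gamma^2)^{-2(K-1)}\varepsilon^{-2}$. In that range, doubling the number of agents divides the required time by a factor of order $4^{K-1}$.

Theorem 3 gives a necessary and sufficient condition for profiling the whole network. Along any sequence with $N\ge2K-1$ and $\gamma\le 1/2$, uniformly consistent estimation is possible if and only if
$$T\rho^{2(K-1)}\to\infty\quad\text{and}\quad T\rho^{K-1}/\log N\to\infty.$$
The factor $\sqrt{\log N}$ multiplies only the smaller power of $1/\rho$, which a union bound applied to $\hat P$ would not give. When $\log N\le\rho^{-(K-1)}$, all agents can be profiled at the same rate as one.

For fixed $K$ and $|\mathcal X|$, the counts need $O(N)$ memory and $O(N)$ operations per time slot. Each evaluation of $v$ is a linear program of fixed size. Stopping the bisection after $\lceil\log_2T\rceil$ steps changes an estimate by at most $1/T$, which affects neither (4) nor (5).

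The results have limits. The size of the games is exponential in $K$, and our upper and lower constants do not match as $K$ grows. We also assume that every agent satisfies (1) and acts at every time.

## IV. Examples

The following examples are worked out analytically.

*Bias of the plurality vote.* Take $K=2$, $\mathcal X=\mathcal H$, $N=3$, uniform $\pi$, and $p_{i,j}(j)=(1+\gamma)/2$. As $T\to\infty$, the estimate of $p_{1,1}(1)$ in [1] tends to the probability that agent 1 sides with the majority, namely $(3+\gamma^2)/4$. For $\gamma=0.2$ this is $0.76$ instead of $0.6$. In our game, let $a,b\in[0,1]$ be the probabilities of playing $e=1$ and $f=1$. The expected payoff per time slot is
$$\tfrac18\Big[\big(\tfrac{1+\gamma}2-\lambda\big)(a+\gamma)(b+\gamma)+\big(\tfrac{1-\gamma}2-\lambda\big)(a-\gamma)(b-\gamma)\Big].$$
Either player can remove the second term by playing $\gamma$, so the value changes sign exactly at $\lambda=(1+\gamma)/2$.

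*Singular profiles.* Take $K=3$, $\mathcal X=\mathcal H$, and give every agent the PMFs
$$p_{i,1}=[0.5,\,0.4,\,0.1],\qquad p_{i,2}=[0.3,\,0.4,\,0.3],\qquad p_{i,3}=[0.1,\,0.4,\,0.5].$$
Condition (1) holds with $\gamma=0.1$. The second PMF is the average of the other two, so every group-averaged matrix is singular and [3] does not apply. Our estimator converges at rate $T^{-1/2}$ for every $N\ge5$.

*Vanishing margins.* The limit $N\to\infty$ in [1] implicitly requires some uniformity of the margins. Take $K=2$, $\mathcal X=\mathcal H$, uniform $\pi$, and $p_{i,j}(j)=\frac12+2^{-i-1}$. The vote difference has bounded conditional mean and variance of order $N$. By the central limit theorem, the majority is asymptotically independent of $(H_t,X_{1,t})$. Thus the estimate of $p_{1,j}(j)=3/4$ in [1] tends to $1/2$ when $T\to\infty$ and then $N\to\infty$. Theorem 1(i) gives the correct limit for every $N\ge3$.

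## V. Summary

For a fixed number of states with probabilities bounded away from zero, and at least $2K-1$ agents with margin $\gamma\le1/2$, we have found the minimax rates for profiling one agent and all agents. Both are governed by the collective margin $N\gamma^2$. They are attained by a one-pass counting scheme in which the plurality decision is replaced by pairwise duels and a matrix game. The sharp dependence on $K$, and the case of missing actions, are not settled here.

## Appendix A: Proofs

Put $m:=K-1$. For $N\ge 2K-1$, let
$$\delta:=\max\big\{\tfrac13\min\{1,\gamma\sqrt n\},\ 1-e^{-n\gamma^2/2}\big\}.$$
Since $n\ge N/(4K)$,
$$\delta^2\ge\frac{\rho}{36K},\qquad1-\delta\le e^{-N\gamma^2/(8K)}. \tag{A.1}$$

**Lemma 1:** For every group $g$ and all $j\ne k$, we have $\mathbb E[S^{jk}_{g,t}\mid H_t=j]\ge\delta$ and $\mathbb E[S^{jk}_{g,t}\mid H_t=k]\le-\delta$.

*Proof.* Since $S^{jk}=-S^{kj}$, it suffices to prove the first inequality. Condition on $H_t=j$, and let $L\ge n$ be the size of the group. Then $S^{jk}_{g,t}=\operatorname{sign}D$, where $D$ is the sum of the $L$ independent variables
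$$Y_l=\mathcal I(X_{l,t}\in\mathcal X_j)-\mathcal I(X_{l,t}\in\mathcal X_k),$$
each with mean at least $\gamma$.

Condition further on the set $Z=\{l:Y_l=0\}$. The remaining $Y_l$ are independent signs with positive means, so each is a mixture of the constant $+1$ and a fair sign. Thus $D$ is a mixture of symmetric binomial variables shifted to the right. By unimodality of the binomial law,
$$\mathbb P(D=s\mid Z)\ge\mathbb P(D=-s\mid Z)\qquad\text{for } s>0.$$

Let $F$ be a sum of $|Z|$ fresh fair signs, and put $\psi(s)=\mathbb E[\operatorname{sign}(s+F)\mid Z]$. The function $\psi$ is odd and at most $1$, so
$$\mathbb E[\operatorname{sign}D-\operatorname{sign}(D+F)\mid Z]=\sum_{s>0}(1-\psi(s))\big[\mathbb P(D=s\mid Z)-\mathbb P(D=-s\mid Z)\big]\ge0.$$
Without the conditioning on $Z$, the variable $D+F$ is a sum of $L$ independent signs with means at least $\gamma$. By monotone coupling, $\mathbb E\operatorname{sign}D\ge\beta:=\mathbb E\operatorname{sign}G$, where $G$ is a sum of $L$ independent signs with mean exactly $\gamma$.

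Let $\mathbb E_0$ refer to fair signs. The likelihood ratio with respect to fair signs is $\Lambda e^{\tau G}$, where $\Lambda=(1-\gamma^2)^{L/2}$ and $\tau=\operatorname{artanh}\gamma\ge\gamma$. Therefore
$$1-\beta=\Lambda\,\mathbb E_0[(1-\operatorname{sign}G)e^{\tau G}]\le\Lambda\le e^{-n\gamma^2/2},$$
$$\beta=\Lambda\,\mathbb E_0\sinh(\tau|G|)\ge\Lambda\gamma\,\mathbb E_0|G|\ge\Lambda\gamma\sqrt{L/3}.$$
The last step is Hölder's inequality with $\mathbb E_0G^2=L$ and $\mathbb E_0G^4\le3L^2$. Writing $s=\gamma\sqrt{L/3}$, we obtain
$$\beta\ge\max\{1-\Lambda,\ \Lambda s\}\ge\frac{s}{1+s}\ge\tfrac13\min\{1,\gamma\sqrt n\}.$$
Together with the bound on $1-\beta$, this gives $\beta\ge\delta$. □

### Proof of Theorem 1

Fix $i,j,x$, and write $I_t=\mathcal I(X_{i,t}=x)$, $\hat P=\hat P_{i,j}(x)$ and $P^\circ=P^\circ_{i,j}(x)$. By Lemma 1, the numbers
$$\theta_k:=-\mathbb E[S^{jk}_{g(k),t}\mid H_t=k],\qquad k\ne j,$$
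lie in $[\delta,1]$. Hence $a^*(e):=\prod_{k\ne j}\theta_k^{e_k}(1-\theta_k)^{1-e_k}$ is a probability vector, and by multilinearity
$$U^*_t:=\sum_ea^*(e)U_{e,t}=\prod_{k\ne j}\frac{S^{jk}_{g(k),t}+\theta_k}{2}. \tag{A.2}$$
Define $b^*$ and $V_t^*$ in the same way from the groups $g'(k)$. Using $a^*$ for the row player and $b^*$ for the column player gives, for every $\lambda$,
$$\min_f\sum_t(I_t-\lambda)U^*_tV_{f,t}\ \le\ v(\lambda)\ \le\ \max_e\sum_t(I_t-\lambda)U_{e,t}V^*_t. \tag{A.3}$$

Let $W_t$ be any of the $2^{m+1}$ products $U_t^*V_{f,t}$ and $U_{e,t}V_t^*$. It has $2m$ factors, each bounded by $1$ in absolute value. They come from distinct groups, none of which contains $i$. Given $H_t$, they are therefore independent of each other and of $I_t$. There are two cases.

- Under $H_t=h\ne j$, the starred factor with $k=h$ has mean zero and variance at most $(1-\delta^2)/4$. So $W_t$ has mean zero and second moment at most $(1-\delta^2)/4$.
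- Under $H_t=j$, each starred factor has mean at least $\delta$, and each unstarred factor has mean at least $\delta/2$. So $W_t$ has mean $w\ge(\delta^2/2)^m$. Each factor has variance at most $(1-\delta^2)/4$. The variance of a product of independent variables bounded by $1$ is at most the sum of their variances, so $W_t$ has variance at most $m(1-\delta^2)/2$.

Consequently $\xi_t:=W_t-w\,\mathcal I(H_t=j)$ satisfies
$$\mathbb E[\xi_t\mid H_t]=0,\qquad\mathbb E[\xi_t^2\mid H_t]\le m(1-\delta). \tag{A.4}$$
Also,
$$\sum_t(I_t-\lambda)W_t=wT_j(P^\circ-\lambda)+(1-\lambda)\sum_tI_t\xi_t-\lambda\sum_t(1-I_t)\xi_t. \tag{A.5}$$

If $\hat P<P^\circ$, then $\hat P<1$, and Step 3 gives $v(\hat P)\le0$. By (A.3), the sum (A.5) at $\lambda=\hat P$ is nonpositive for some $W$. If $\hat P>P^\circ$, then $\hat P>0$ and $v(\hat P)\ge0$, so that sum is nonnegative for some $W$. In both cases,
$$|\hat P-P^\circ|\le\frac{(2/\delta^2)^m}{T_j}\ \max_W\ \max\Big\{\Big|\sum_tI_t\xi_t\Big|,\ \Big|\sum_t(1-I_t)\xi_t\Big|\Big\}. \tag{A.6}$$

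Given the states, each of the two sums in (A.6) has independent centered terms. By (A.4), their second moments add up to at most $Tm(1-\delta)$. Summing over the $2^{m+1}$ choices of $W$,
$$\mathbb E[(\hat P-P^\circ)^2\mid H_1,\dots,H_T]\le\frac{2^{3m+1}m\,(1-\delta)\,T}{\delta^{4m}\,T_j^2}.$$
With (A.1), this proves (3).

For (i), the sums in (A.6) have bounded, centered, i.i.d. terms, so they are $o(T)$ almost surely. Also $T_j/T\to\pi_j$ and $P^\circ\to p_{i,j}(x)$ almost surely.

For (ii), Chernoff's bound gives $\mathbb P(T_j<\pi_jT/2)\le e^{-\pi_jT/8}$. Both estimates lie in $[0,1]$, so
$$\mathbb E(\hat P-P^\circ)^2\le\frac{4C_K\,e^{-N\gamma^2/(8K)}}{\pi_j^2\,\rho^{2m}\,T}+e^{-\pi_jT/8}. \tag{A.7}$$
Under the hypotheses of (ii) the right side is $o(1/T)$. The claim follows from the central limit theorem for $P^\circ$, whose law depends only on $T$, $\pi_j$ and $p$. □

### Proof of Theorem 2

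*Upper bound.* The same Chernoff bound gives $\mathbb E(P^\circ-p_{i,j}(x))^2\le1/(2\pi_jT)+e^{-\pi_jT/8}$. Together with (A.7), uniformly over $\Theta$,
$$\mathbb E|\hat P_{i,j}(x)-p_{i,j}(x)|\le C\rho^{-m}T^{-1/2}. \tag{A.8}$$
Sum over $j$ and $x$, and note that the error never exceeds $1$.

*A family of hard models.* For the lower bounds we may take $\mathcal X=\mathcal H$ and $\mathcal X_j=\{j\}$. Indeed, spreading the mass of $y\in\mathcal H$ uniformly over $\mathcal X_y$ preserves margins and divergences, and divides distances by at most $|\mathcal X|$.

For $u\in J:=[3/4,\,K+1/4]$ and $0<\kappa\le K^{-3}$, define
$$q_{\kappa,u}(y):=\frac1K+\frac\kappa2\Big[\frac1K\sum_{y'=1}^K(y'-u)^2-(y-u)^2\Big],\qquad y\in\mathcal H.$$
The bracket sums to zero over $y$ and is at most $K^2$ in absolute value. So $q_{\kappa,u}$ is a PMF with entries at least $1/(2K)$. If $|u-j|\le1/4$ and $k\ne j$, then
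$$q_{\kappa,u}(j)-q_{\kappa,u}(k)\ge\frac\kappa2\Big(\frac9{16}-\frac1{16}\Big)=\frac\kappa4. \tag{A.9}$$
The terms in $u^2$ cancel, so the family is affine in $u$:
$$q_{\kappa,u}(y)=q_{\kappa,1}(y)\,[1+(u-1)s_\kappa(y)],\qquad s_\kappa(y):=\frac{\kappa\,\big(y-\frac{K+1}2\big)}{q_{\kappa,1}(y)}.$$
Under $q_{\kappa,1}$, the function $s_\kappa$ has mean zero and variance $\sigma_\kappa^2\le K^4\kappa^2$.

Consider $L$ agents with parameters $\kappa_1,\dots,\kappa_L$, and put $Q_u:=\bigotimes_lq_{\kappa_l,u}$. Expanding the product,
$$\frac{Q_u(\mathbf y)}{Q_1(\mathbf y)}=\sum_{\mathcal S\subseteq\{1,\dots,L\}}(u-1)^{|\mathcal S|}\prod_{l\in \mathcal S}s_{\kappa_l}(y_l).$$
The products on the right are orthogonal under $Q_1$. Hence, for every finitely supported signed measure $\mu$ on $J$,
$$\sum_{\mathbf y}\frac{\big(\int Q_u(\mathbf y)\,d\mu(u)\big)^2}{Q_1(\mathbf y)}=\sum_{r=0}^L\Big(\int(u-1)^r\,d\mu\Big)^2E_r,\qquad E_r:=\sum_{|\mathcal S|=r}\ \prod_{l\in \mathcal S}\sigma^2_{\kappa_l}. \tag{A.10}$$

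Put $\gamma_0:=1/(4K^3)$. We call the case $N\gamma^2\le\gamma_0^2$ *weak*, and the opposite case *strong*. In the weak case $\gamma\le\gamma_0$, and the variances $\sigma^2_{4\gamma}$ of at most $N$ agents add up to at most
$$z:=16K^4\rho\le1.$$
In the strong case $\rho\ge\gamma_0^2$.

*First construction.* Consider the map
$$(\pi,u_1,\dots,u_K)\mapsto\Big(\sum_j\pi_ju_j^r\Big)_{r=0}^{2K-1}$$
on $\mathbb R^{2K}$, near the point $\pi_j=1/K$, $u_j=j$. Its Jacobian there is a confluent Vandermonde matrix with rescaled columns, hence nonsingular. The inverse function theorem gives a smooth curve $(\pi(\eta),u(\eta))$ through this point along which the moments of orders $0,\dots,2K-2$ are constant and the moment of order $2K-1$ increases by $\eta$.

The polynomial $\phi(u)=(u-1)\prod_{k\ge2}(u-k)^2$ is monic of degree $2K-1$. Differentiating $\sum_j\pi_j(\eta)\phi(u_j(\eta))$ at $\eta=0$ gives $1=\phi'(1)u_1'(0)/K$, so $u_1'(0)\ne0$. Thus there is $\eta_0>0$, depending only on $K$ and $\pi_0$, such that for $0\le\eta\le\eta_0$ and all $j$,
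$$\pi_j(\eta)\ge\pi_0,\qquad|u_j(\eta)-j|\le\tfrac14,\qquad|u_1(\eta)-1|\ge c\eta,$$
$$|\pi_j(\eta)-1/K|+|u_j(\eta)-j|\le C\eta.$$
Let $\mu_\eta$ be the measure with mass $\pi_j(\eta)$ at $u_j(\eta)$, and put $\mu=\mu_\eta-\mu_0$. Then $\int(u-1)^rd\mu=0$ for $r\le2K-2$, and $|\int(u-1)^rd\mu|\le C\eta(2K)^r$ for every $r$.

Assume $\gamma\le\gamma_0$. Model $\eta$ has prior $\pi(\eta)$ and PMFs $p_{l,j}=q_{\kappa_l,u_j(\eta)}$, where $\kappa_i=K^{-3}$ for the agent of interest and $\kappa_l=4\gamma$ for all other agents. By (A.9), it belongs to $\Theta$. The values of $p_{i,1}(K)$ in models $\eta$ and $0$ differ by
$$K^{-3}\,\frac{K-1}2\,|u_1(\eta)-1|\ge c\eta.$$
The actions in one time slot have law $\mathsf P_\eta=\int Q_u\,d\mu_\eta$, and $\mathsf P_0\ge Q_1/K$.

We use Le Cam's two-point bound. If two targets are at distance $\Delta$ and the two data laws are at total variation distance at most $1/2$, then the minimax error is at least $\Delta/4$. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices.

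If $N\le2K-2$, every term on the right of (A.10) vanishes, so $\mathsf P_{\eta_0}=\mathsf P_0$. This proves the last claim of the theorem.

Now let $N\ge2K-1$, in the weak case. Since $\sigma_{\kappa_i}^2\le1$ and $z\le1$, for $r\ge1$ we have
$$E_r\le\frac{z^r}{r!}+\frac{z^{r-1}}{(r-1)!}\le\frac{2z^{r-1}}{(r-1)!}.$$
By (A.10),
$$\mathrm{KL}(\mathsf P_\eta\|\mathsf P_0)\le\chi^2(\mathsf P_\eta\|\mathsf P_0)\le C\eta^2\sum_{r\ge2K-1}\frac{(2K)^{2r}z^{r-1}}{(r-1)!}\le C\eta^2\rho^{2m}.$$
Take $\eta=c\min\{1,\rho^{-m}T^{-1/2}\}$ with $c$ small. The divergence over $T$ slots is then at most $1/2$, and the lower bound in (4) follows in the weak case.

*Second construction.* Take $\pi$ uniform, and give every agent the baseline PMFs
$$q_j^0:=q_{4\gamma,j}\quad\text{(weak case)},\qquad q_j^0(y):=\tfrac12\mathcal I(y=j)+\tfrac1{2K}\quad\text{(strong case)}.$$
In both cases (1) holds and all entries are at least $1/(2K)$. Put
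$$\zeta_j:=\frac{(-1)^j}{2^m}\binom m{j-1},\qquad\varphi(y):=(-1)^y-\frac1K\sum_{y'=1}^K(-1)^{y'}.$$
Then $\sum_j|\zeta_j|=1$, and $\sum_j\zeta_j(j-1)^r=0$ for $r<m$ because this is an $m$-th finite difference. Also $\sum_y\varphi(y)=0$, $|\varphi|\le2$ and $|\varphi(1)|\ge1/2$.

For $0<\varepsilon\le1/(8K)$, alternative $l$ replaces the PMFs of agent $l$ alone by $q_j^0+\varepsilon\zeta_j\varphi$. These are positive PMFs. They satisfy (1), because
$$\zeta_j\big(\varphi(j)-\varphi(k)\big)=|\zeta_j|\big(1-(-1)^{j+k}\big)\ge0.$$
Alternative $l$ changes $p_{l,1}(1)$ by at least $2^{-K}\varepsilon$.

Let $\mathsf P^{(l)}$ and $\mathsf P^{(0)}$ be the one-slot laws of alternative $l$ and of the baseline. We claim that
$$\mathrm{KL}(\mathsf P^{(l)}\|\mathsf P^{(0)})\le C\varepsilon^2\rho^m. \tag{A.11}$$
In the strong case, revealing the state can only increase the divergence. It is therefore at most $\max_j\sum_y\varepsilon^2\varphi(y)^2/q_j^0(y)\le8K^2\varepsilon^2$, and (A.11) follows from $\rho\ge\gamma_0^2$.

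In the weak case, let $Q_u$ refer to the $N-1$ agents other than $l$. Then
$$\mathsf P^{(l)}-\mathsf P^{(0)}=\frac\varepsilon K\,\varphi\otimes\sum_j\zeta_jQ_j,\qquad\mathsf P^{(0)}\ge\frac1K\,q_1^0\otimes Q_1.$$
Apply (A.10) to the measure with mass $\zeta_j$ at $j$, using $E_r\le z^r/r!$. This gives
$$\chi^2(\mathsf P^{(l)}\|\mathsf P^{(0)})\le8K\varepsilon^2\sum_{r\ge m}\frac{K^{2r}z^r}{r!}\le C\varepsilon^2\rho^m,$$
which proves (A.11).

Finally, in the strong case, apply the two-point bound to the baseline and alternative $i$ with $\varepsilon=c/\sqrt T$. We obtain $R_{\rm one}\ge c/\sqrt T$, which is the lower bound in (4) because $\rho\ge\gamma_0^2$. □

### Proof of Theorem 3

*Upper bound.* Fix $g_0,j,x$, and put $M_i:=\mathbb E\hat M_i$. The vector $a^*$ in (A.2) is the same for all agents of group $g_0$. The variable $U_t^*$ has mean zero under every state other than $j$, and mean $w^*\ge\delta^m$ under state $j$. Therefore
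$$p_{i,j}(x)=\ell(M_i),\qquad\ell(M):=\frac{\sum_ea^*(e)M(e)}{\pi_jw^*}.$$
The functional $\ell$ is linear and satisfies $|\ell(M)|\le\|M\|_\infty/(\pi_0\delta^m)$.

Let $\Delta:=\max_i\|\hat M_i-M_i\|_\infty$, where the maximum is over the group. Applying $\ell$ to (2) gives, for every agent of the group,
$$\Big|p_{i,j}(x)-\sum_r\alpha_{i,r}\,p_{i_r,j}(x)\Big|\le\frac{(1+2d)\Delta}{\pi_0\delta^m}.$$
Clipping cannot increase the error, so
$$\max_i|\tilde P_{i,j}(x)-p_{i,j}(x)|\le\frac{(1+2d)\Delta}{\pi_0\delta^m}+2\sum_{r=1}^d\big|\hat P^{\rm ev}_{i_r,j}(x)-p_{i_r,j}(x)\big|. \tag{A.12}$$

Each entry of $\hat M_i$ is an average of at least $T/2$ i.i.d. variables in $[-1,1]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\Delta\le2\sqrt{\log(2^KN)/T}.$$
By (A.1), the first term of (A.12) has mean at most $C\sqrt{\log N/(\rho^mT)}$.

The anchors depend only on the odd times, and there are at least $T/3$ even times. Conditioning on the odd times and applying (A.8), the second term has mean at most $C\rho^{-m}T^{-1/2}$. Summing over the $(2K-1)K|\mathcal X|$ triples $(g_0,j,x)$ proves the upper bound.

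*Lower bound.* The baseline and the $N$ alternatives of the second construction are at pairwise distance at least $2^{-K}\varepsilon$ in the maximum norm. Choose
$$\varepsilon=c\min\Big\{1,\ \sqrt{\log N/(\rho^mT)}\Big\},$$
with $c$ so small that, by (A.11), each divergence over $T$ slots is at most $\frac1{16}\log N$.

We use [15, Theorem 2.5]. Suppose that $N+1$ parameters, with $N\ge2$, are at pairwise distance at least $2s$. Suppose also that the average divergence of $N$ of the data laws from the remaining one is at most $\alpha\log N$, where $0<\alpha<1/8$. Then, under one of the parameters, any estimator has error at least $s$ with probability at least
$$\frac{\sqrt N}{1+\sqrt N}\Big(1-2\alpha-\sqrt{\frac{2\alpha}{\log N}}\Big).$$
For $\alpha=1/16$ and $N\ge3$ this exceeds $1/4$. Hence $R_{\rm all}\ge c\varepsilon$. Combining this with $R_{\rm all}\ge R_{\rm one}$ and (4) proves the lower bound in (5). □
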